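\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[textheight=8.5in,textwidth=6.5in]{geometry}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
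\newcommand{\fr}[1]{[\![#1]\!]}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mah}{\widehat{\mathbf{A}}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mf}{\mathbf{F}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mi}{\mathbf{I}}
\newcommand{\mj}{\mathbf{J}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mq}{\mathbf{Q}}
\newcommand{\mr}{\mathbf{R}}
\newcommand{\mt}{\mathbf{T}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mPi}{\mathbf{\Pi}}

\title{Nearly Quadratic Bit Complexity for Sparse Programs with Low-Dimensional Convex or Univariate Sum-of-Squares Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadiri conjectured fast symmetric factorizations of Hankel matrices and their inverses as a route to solving sparse linear programs in fewer bit operations than matrix multiplication. We bypass the conjectures and solve a much larger class of problems. Consider minimizing a linear function of $y\in\R^d$ subject to $n$ constraints $\ma_i y\in C_i$, where each $C_i$ is an \emph{arbitrary} compact convex subset of $\R^k$ given by an oracle. Suppose that the data have $L\ge\log_2(2nkd)$ bits and that the sets and an optimal solution are bounded by $2^L$. We give a randomized algorithm that meets the optimum and the constraints to within $2^{-L}$, using $d(\nnz(\ma)+n+d)\poly(k,L)$ bit operations and $n\poly(k,L)$ oracle calls. For sparse inputs with polylogarithmic $k$ and $L$ this is nearly quadratic, whereas cutting-plane methods are cubic. As consequences, sparse instances of $p$-norm regression, univariate sum-of-squares programming in the Chebyshev basis, and Toeplitz semidefinite programming are solved in quadratic time up to a factor $\poly(L)$, under the same kind of boundedness assumption.

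The proof combines a symmetric factorization of the inverse that holds modulo one with a rescaling method for convex cones that needs no barrier function.
\end{abstract}

\section{Introduction}

High-accuracy algorithms for convex optimization spend most of their time on linear systems, so a natural goal is to make optimization no more expensive than one solve. For sparse matrices the cost of a solve has dropped twice in recent years. Peng and Vempala \cite{PV21}, with a later improvement by Nie \cite{Nie22}, went below the matrix multiplication time $n^\omega$ by passing to a block-Hankel system. Kelner \cite{Kel26} then reached $n\cdot\nnz$ bit operations, up to logarithmic factors in the dimension, the condition number and the accuracy.

Such bounds do not automatically carry over to optimization, where one inverse is consulted many times. Ghadiri \cite{Gha23} identified the length of the numbers that represent the inverse as the obstacle. He observed that a symmetric factor of the inverse of a well-conditioned matrix has small entries, and he conjectured fast symmetric factorizations for Hankel matrices and their inverses. His intended applications included sparse linear programming and $p$-norm regression. He also pointed to the link with sum-of-squares (SoS) decompositions of univariate polynomials.

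We do not prove those conjectures. We use a different symmetric factorization, which holds modulo one and has a single column, and we apply it to all programs of the form
\begin{equation}\label{eq:program}
\min_{y\in\R^d}\ c^\top y\qquad\text{subject to}\qquad \ma_i y\in C_i\quad(i=1,\dots,n).
\end{equation}
Here $\ma_i\in\R^{k\times d}$, and $C_i\subset\R^k$ is any compact convex set over which we can approximately optimize. We write $\ma$ for the matrix with row blocks $\ma_i$. Our algorithms are randomized. They assume $L$-bit data and a solution bounded by $2^L$, and they allow an additive error $2^{-L}$ in the objective and the constraints.

\begin{enumerate}
\item Program \eqref{eq:program} can be solved in $d(\nnz(\ma)+n+d)\poly(k,L)$ bit operations and $n\poly(k,L)$ oracle calls. For $n=O(d)$ this is the cost of Kelner's solver for one linear system, up to the factor $\poly(k,L)$. No fast matrix multiplication is used. A variant for dense matrices takes $(n+d)^{\omega+o(1)}\poly(k,L)$ bit operations.
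\item A sum of $n$ arbitrary, suitably bounded convex functions $\sum_i\phi_i(\ma_iy)$ can be minimized in the same time, with the leading factor $d$ replaced by $n+d$. This includes $p$-norm and logistic regression.
\item Univariate SoS programs in the Chebyshev basis and semidefinite programs with Toeplitz constraints, of total dimension $n$ and with $O(n)$ nonzero data, can be solved in $n^2\poly(L)$ bit operations. Here a single constraint may have dimension $\Theta(n)$. The result extends to nonnegative polynomials on a cube in any fixed number of variables.
\end{enumerate}

Table~\ref{tab:times} compares these bounds with the best earlier ones known to us.

\begin{table}[t]
\caption{Running times for dimension $\Theta(n)$, $O(n)$ nonzero entries, and polylogarithmic $k$ and $L$, omitting factors $n^{o(1)}$. The earlier bounds count arithmetic operations and use the current exponents $\omega\le 9/4$ \cite{Ope26} and $\alpha\ge1/2$ \cite{ABZ26}. Ours count bit operations.}
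\label{tab:times}
\centering
\medskip
\begin{tabular}{|l|c|c|}
\hline
Constraints & Earlier & This paper\\
\hline
Arbitrary convex blocks given by oracles & $n^3$ \cite{JLSW20} & $n^2$\\
Univariate SoS and Toeplitz semidefinite & $n^{11/4}$ (Section~\ref{sec:relsos}) & $n^2$\\
Blocks with explicit self-concordant barriers & $n^{9/4}$ \cite{LSZ19} & $n^2$\\
Linear inequalities & $n^{9/4}$ \cite{CLS21,JKZ26} & $n^2$\\
\hline
\end{tabular}
\end{table}

\paragraph{Outline.}
Section~\ref{sec:results} states the results and Section~\ref{sec:related} relates them to earlier work. Section~\ref{sec:factor} constructs the factorization. Section~\ref{sec:key} proves the identity for convex cones that replaces a barrier function. Sections~\ref{sec:inner} and~\ref{sec:outer} give the inner and outer loops of the algorithm, and Section~\ref{sec:sos} treats polynomials. Section~\ref{sec:conclusion} concludes.

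\subsection{Notation and Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\ball$ for the closed unit ball, $e_l$ for the standard basis vectors, and $\preceq$ for the Loewner order. We put $N=nk$. For $z\in\R^N$, a subscript $i$ selects a block of $k$ coordinates and a subscript $j$ selects one coordinate. The representative of $t$ modulo one in $[-\frac12,\frac12)$ is $\fr{t}$.

A number has \emph{bit complexity} $b$ if it is an integer multiple of $2^{-b}$ of absolute value at most $2^b$. We always assume $L\ge\log_2(2nkd)$. A number is \emph{short} if it has bit complexity $\poly(k,L)$, and \emph{$\Otil$ hides factors polynomial in $k$ and $L$}. We count bit operations on a random access machine with fair coins. Integer multiplication, division, extended gcd and rational reconstruction take nearly linear time \cite{GG13}.

\begin{definition}[Cost]
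A matrix has \emph{cost} $S$ if $S$ is at least its number of rows plus its number of columns, and both the matrix and its transpose can be multiplied exactly by any $0/1$ vector in $S$ bit operations.
\end{definition}

An explicit $N\times d$ matrix $\ma$ of bit complexity $L$ has cost $(\nnz(\ma)+N+d)\poly(L)$. A Hankel matrix has cost $(N+d)\poly(L)$. By splitting a vector into binary digits, a matrix of cost $S$ and bit complexity $L$ can be applied to a vector of bit complexity $b$ in $bS\poly(L,\log b)$ bit operations.

An \emph{optimization oracle} for a compact convex set $C$ takes a rational vector $a$ and a rational $\delta>0$. It returns a rational $x$ with $\dist(x,C)\le\delta$ and $\ip{a}{x}\ge\max_{x'\in C}\ip{a}{x'}-\delta$. All our queries and their answers have $\poly(k,L)$ bits.

\begin{fact}[{\cite[Chapter 4]{GLS88}}]\label{fact:gls}
Let $C\subseteq 2^b\ball\subset\R^k$ be compact and convex and contain a ball of radius $2^{-b}$. An optimization oracle and a weak separation oracle for $C$ simulate each other in time polynomial in $k$, $b$ and the query length. If the center of the inner ball is known, a weak membership oracle simulates both.
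\end{fact}

Any of these oracles therefore gives the Euclidean projection $\proj_C(x)$, to any requested precision, in polynomial time. One minimizes $t$ over $\{(p,t):p\in C,\ \norm{p-x}^2\le t\le t_{\max}\}$ for a large $t_{\max}$ and uses strong convexity.

\begin{fact}[Moreau decomposition]\label{fact:moreau}
Let $K$ be a closed convex cone with dual $K^*=\{q:\ip{q}{v}\ge0\text{ for all }v\in K\}$. If $p=\proj_K(x)$ and $q=p-x$, then $q\in K^*$ and $\ip{p}{q}=0$. The map $\proj_K$ is $1$-Lipschitz and is the gradient of a convex function.
\end{fact}

\begin{fact}[\cite{Ach03}]\label{fact:jl}
Let $\mPi$ be a uniformly random sign matrix with $m$ rows, let $r$ be a fixed vector, and let $0<\xi<1$. Then $\norm{\mPi r}^2/m\in(1\pm\xi)\norm{r}^2$ except with probability $2e^{-m\xi^2/12}$.
\end{fact}

We also use Ville's inequality: a nonnegative supermartingale ever exceeds $a$ times its initial value with probability at most $1/a$.

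\section{Results}\label{sec:results}

Our main theorem asks nothing of the sets $C_i$ beyond convexity, compactness and an oracle. In particular, the program need not be strictly feasible.

\begin{theorem}\label{thm:main}
In \eqref{eq:program}, let $\ma$ and $c$ have bit complexity $L$, let $\ma$ have cost $S$, and let each $C_i\subseteq2^L\ball$ be given by an optimization oracle. Suppose that there is a feasible point of norm at most $2^L$, and let $\OPT$ be the least objective value among such points. There is a randomized algorithm that, with probability at least $1-2^{-L}$, returns a rational $y$ with
\[
c^\top y\le\OPT+2^{-L}\qquad\text{and}\qquad\dist(\ma_iy,C_i)\le2^{-L}\quad\text{for all }i.
\]
It makes $n\poly(k,L)$ oracle calls and $dS\poly(k,L)$ further bit operations. If the entries of $\ma$ are given explicitly, the last bound can be replaced by $(n+d)^{\omega+o(1)}\poly(k,L)$.
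\end{theorem}

Linear programming is the case $k=1$. Nonlinear objectives are handled through their epigraphs, as we show in Appendix~\ref{sec:app}.

\begin{corollary}\label{cor:sum}
Let $\ma$ have bit complexity $L$ and cost $S$. Let $\phi_1,\dots,\phi_n:\R^k\to\R$ be convex functions, given by oracles that evaluate them to any requested precision. Let $1\le R\le2^L$ be given, with $|\phi_i|\le2^L$ on $3R\ball$. Suppose that $\sum_i\phi_i(\ma_iy)$ has a minimizer with $\norm{y}\le2^L$ and $\norm{\ma_iy}\le R$ for all $i$. With probability at least $1-2^{-L}$, a point whose value is within $2^{-L}$ of the minimum can be found with $n\poly(k,L)$ evaluations and $(n+d)S\poly(k,L)$ further bit operations.
\end{corollary}

For $p$-norm regression with a fixed rational $p\ge1$, take $\phi_i(t)=|t-b_i|^p$. The hypotheses hold with $L=O(\log n)$ when the data have $O(\log n)$ bits and $\ma$ has full column rank and polynomial condition number.

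The next theorem concerns constraints of large dimension. Fix the number $r$ of variables, and let $T_j(t)=T_{j_1}(t_1)\cdots T_{j_r}(t_r)$ denote products of Chebyshev polynomials. Call a vector $a$ indexed by $\{0,\dots,m\}^r$ a \emph{nonnegative polynomial} if $\sum_ja_jT_j\ge0$ on $[-1,1]^r$. Call it a \emph{moment vector} if $a_j=\int T_j\,d\mu$ for a nonnegative measure $\mu$ on $[-1,1]^r$.

For $r=1$ these are the classical SoS and moment cones. The first condition says that $\sum_ja_j\cos j\theta$ is the squared modulus of a polynomial in $e^{\mathrm{i}\theta}$. The second says that the Toeplitz matrix $(a_{|j-l|})_{j,l}$ is positive semidefinite. Degree $m=0$ gives a linear inequality.

\begin{theorem}\label{thm:sos}
Fix $r$. Let $\mg$, $g$ and $c$ have bit complexity $L\ge\log_2(2n)$, where $n$ is the number of rows plus columns of $\mg$. Split $\mg y+g$ into pieces, of possibly different degrees, and prescribe for each piece that it be a nonnegative polynomial or that it be a moment vector. Consider minimizing $c^\top y$ subject to these constraints and $\norm{y}_\infty\le2^L$. If this program is feasible, a randomized algorithm using
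\[
\min\{\,n(n+\nnz(\mg)),\ n^{\omega+o(1)}\,\}\cdot\poly(L)
\]
bit operations finds, with probability at least $1-2^{-L}$, a point $y$ with the following properties. Its objective value is at most the optimum plus $2^{-L}$, it satisfies $\norm{y}_\infty\le 2^L+2^{-L}$, and each piece is within distance $2^{-L}$ of its cone.
\end{theorem}

The linear algebra behind the sparse bounds is the following factorization. It represents a regularized inverse by one vector of long integers, in such a way that a bilinear form in the inverse costs a constant number of long arithmetic operations once two inner products are known.

\begin{theorem}\label{thm:factor}
Let $\mb\in\Z^{d\times d}$ be symmetric positive semidefinite with cost $S$ and $\norm{\mb}\le2^\ell$, where $\ell\ge10+\log_2d$ is an integer. With probability at least $1-2^{-\ell}$, an algorithm using $dS\poly(\ell)$ bit operations finds integers $D,\gamma$ and a vector $u\in\Z^d$, all with entries of $O(d\ell)$ bits, with the following property. There is a symmetric matrix $\mx$ such that
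\[
\mb+2^{-\ell}\mi\preceq\mx^{-1}\preceq\mb+3\cdot2^{-\ell}\mi
\]
and, for all integer vectors $a,b$ of norm at most $2^\ell$,
\[
a^\top\mx b=2^{8\ell}\,\fr{\gamma\,(a^\top u)(b^\top u)/D}.
\]
\end{theorem}

To prove Theorem~\ref{thm:main} we reduce it to finding an interior point of a product of cones in the range of $\ma$. This takes $O(L)$ rounds. Each round computes one factorization, performs $\Otil(n)$ coordinate steps of cost $\Otil(d)$ each, and then rescales every block.

\section{Motivation and Related Work}\label{sec:related}

\subsection{Representing the Inverse of a Sparse Matrix}

The block-Krylov representation of \cite{PV21} has long entries, and the conjectures of \cite{Gha23} were designed to shorten them. Without them, Ghadiri, Peng and Vempala \cite{GPV23} went below matrix multiplication for sparse linear programs only if $\omega>2.5$, and for sparse $p$-norm regression only if $\omega>7/3$.

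Theorem~\ref{thm:factor} is assembled from ideas in exact linear algebra. Expressing the fractional part of an inverse by a few outer products is Storjohann's outer product adjoint formula \cite{Sto15,BLS21}. Eberly, Giesbrecht and Villard \cite{EGV00} used random perturbations to control Smith forms. We compute the vector $u$ by Dixon's lifting \cite{Dix82}, applied to a perturbed matrix that needs no modular inversion. For a single system this gives a bound of the kind proved by Kelner \cite{Kel26}, and we claim no novelty for that step. What we add is that a random Hankel-plus-diagonal perturbation preserves symmetry and fast multiplication, and makes one outer product sufficient.

\subsection{Linear and Convex Programming}

The closest algorithm to ours is the long-step interior point method of Jiang, Kyng and Z\"ocklein \cite{JKZ26}, which solves linear programs in $n^{\omega+o(1)}$ exact arithmetic operations up to a logarithmic factor. We take three ideas from it: computing one projection per round, treating an equation of the form $z=\mq f(z)$ by random coordinate steps, and sampling the residual with a tree of sketches. The equation itself is of the type found in operator splitting \cite{LM79}.

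Their analysis uses the explicit function $f$ that parametrizes the central path of the orthant, and it converges to a fixed point. For cones known only through an oracle we have no such function. We instead solve the equation only on average, which requires nothing but a norm bound on $f$. We then read the next scaling from the averaged Jacobian of a smoothed projection. These two steps are the main new part of the paper. Smoothing a projection by convolution is familiar from \cite{CM96}. Alternating an elementary procedure with a rescaling follows \cite{BFV09,Chu15,PS17}, although here all blocks are rescaled at once and the number of rounds is logarithmic.

For blocks with explicit self-concordant barriers, Lee, Song and Zhang \cite{LSZ19} extended the running time of \cite{CLS21}. Second-order cones can also be reduced to linear inequalities \cite{BN01}, but we know of no such reduction for arbitrary sets. In the oracle setting, cutting-plane methods \cite{JLSW20} use about $nd$ calls to the block oracles and $d^3$ further operations. Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJL22} obtained a nearly linear number of oracle calls for sums of convex functions of few coordinates. For small blocks, Corollary~\ref{cor:sum} keeps the number of calls nearly linear and makes the remaining work nearly quadratic.

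\subsection{Sum-of-Squares Programs}\label{sec:relsos}

Interior point methods adapted to the univariate SoS cone take about $\sqrt n$ iterations, each dominated by dense linear algebra of order $n$ \cite{AV02,PY19}. With fast matrix multiplication this is $n^{\omega+1/2}$ arithmetic operations, which is the entry in Table~\ref{tab:times}. The bound stated by Jiang, Natura and Weinstein \cite{JNW22} is $n^{2.87}$ in the univariate case, with the exponents known at the time. Theorem~\ref{thm:sos} removes the factor $\sqrt n$ for dense data and gives $n^2$ for sparse data. It cuts one large cone into many small ones by local Taylor expansions, as is done in nonuniform Fourier transforms \cite{AD96}.

\section{Symmetric Factorization of the Inverse Modulo One}\label{sec:factor}

Let $\mb$ and $\ell$ be as in Theorem~\ref{thm:factor}. Draw $h_1,\dots,h_{2d-1}$ and $\xi_1,\dots,\xi_d$ independently and uniformly from $\{0,\dots,2^{6\ell}-1\}$. Let $\mh$ be the Hankel matrix with $\mh_{ab}=h_{a+b-1}$, and put
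\begin{equation}\label{eq:M}
\mm=2^{8\ell}\mb+2\mh+2\operatorname{diag}(\xi)+(2^{7\ell+1}+1)\mi .
\end{equation}
Since $\norm{2\mh+2\operatorname{diag}(\xi)+\mi}\le2^{7\ell}$, we have
\begin{equation}\label{eq:Mbounds}
2^{8\ell}\mb+2^{7\ell}\mi\preceq\mm\preceq2^{8\ell}\mb+3\cdot2^{7\ell}\mi,\qquad\norm{\mm}\le2^{10\ell},\qquad\mm\equiv\mi\pmod 2 .
\end{equation}
Let $\Delta_j$ be the leading principal minor of $\mm$ of order $j$, with $\Delta_0=1$. Each $\Delta_j$ is positive and odd. By Jacobi's identity, every $2\times2$ minor of $\adj\mm$ is divisible by $\Delta_d$. Hence, for $v=(\adj\mm)e_d$,
\begin{equation}\label{eq:jacobi}
\Delta_{d-1}\adj\mm\equiv vv^\top\pmod{\Delta_d}.
\end{equation}
The next lemma, proved in Appendix~\ref{sec:app}, lets us divide by $\Delta_{d-1}$.

\begin{lemma}\label{lem:coprime}
With probability at least $1/2$, the integers $\Delta_{d-1}$ and $\Delta_d$ are coprime.
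\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We first show that $\mm^{-1}g$ can be computed exactly in $dS\poly(\ell)$ bit operations for any $g\in\{0,1\}^d$. Set $g_0=g$, and let
\[
x_t=g_t\bmod2,\qquad g_{t+1}=(g_t-\mm x_t)/2 .
\]
The division is exact because $\mm\equiv\mi\pmod2$, and $\norm{g_t}_\infty\le d\,2^{10\ell}$ by induction. Each step therefore costs $S\poly(\ell)$. Also $\mm\sum_{s<t}2^sx_s\equiv g\pmod{2^t}$. The entries of $\mm^{-1}g$ have numerators and odd denominators bounded by $2^{10d\ell}$. After $20d\ell+2$ steps, rational reconstruction recovers all of them in $d^2\poly(\ell)$ further operations.

A trial draws $\mm$ and computes $\mm^{-1}e_d$. It lets $D$ be the least common denominator, $u=D\,\mm^{-1}e_d$, and $\gamma=u_d^{-1}\bmod D$. It is rejected if this inverse does not exist. Suppose that $\Delta_{d-1}$ and $\Delta_d$ are coprime. Then the last entry $\Delta_{d-1}/\Delta_d$ of $\mm^{-1}e_d$ is in lowest terms, so $D=\Delta_d$ and $u=v$. By \eqref{eq:jacobi},
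\[
\my:=\mm^{-1}-\gamma\,uu^\top/D
\]
is then an integer matrix.

We accept a trial if $\my g$ is integral for $3\ell$ independent uniform vectors $g\in\{0,1\}^d$. If some $\my_{ab}$ is not an integer, flipping $g_b$ changes $(\my g)_a$ by a non-integer, so each test is passed with probability at most $1/2$. We run $\ell+1$ trials. The probability that none is accepted, or that a wrong one is, is at most $2^{-\ell-1}+(\ell+1)2^{-3\ell}\le2^{-\ell}$.

Put $\mx=2^{8\ell}\mm^{-1}$. The bounds on $\mx^{-1}$ are \eqref{eq:Mbounds}. For integer vectors $a,b$ of norm at most $2^\ell$ we have $|a^\top\mm^{-1}b|\le2^{-5\ell}<1/2$. This number is congruent to $\gamma(a^\top u)(b^\top u)/D$ modulo one, which proves the formula.
\end{proof}

We use the theorem to represent an approximate projection onto the range of a matrix.

\begin{lemma}\label{lem:proj}
Let $\mah\in\R^{N\times d}$ have cost $S$ and bit complexity $b\ge\log_2(2Nd)$. With probability at least $1-2^{-b}$, in $dS\poly(b)$ bit operations we obtain a vector $U\in\Z^N$, with entries of $d\poly(b)$ bits, and an implicit symmetric matrix $\mP=\mah\mx\mah^\top$ with these properties.
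\begin{enumerate}
\item[(a)] $0\preceq\mP\preceq\mi$, and $\norm{(\mi-\mP)\mah y}\le2^{-b}\norm{y}$ for all $y$.
\item[(b)] Let $f,g\in\R^N$ have bit complexity $b$. Given $f^\top U$ and $g^\top U$, the number $g^\top\mP f$ and any one entry of $\mx\mah^\top f$ can be computed exactly in $d\poly(b)$ bit operations.
\end{enumerate}
If $\mah$ is explicit, then explicit matrices $\mx$ and $\mP$ satisfying (a) can be computed in $(N+d)^{\omega+o(1)}\poly(b)$ bit operations.
\end{lemma}

\begin{proof}
Let $\ma'=2^b\mah$. Apply Theorem~\ref{thm:factor} to $\mb=\ma'^\top\ma'$ with $\ell=20b$, and call the resulting matrix $\mx'$. Put $\mx=2^{2b}\mx'$, so that $\mP=\ma'\mx'\ma'^\top$, and put $U=\ma'u$. From $0\preceq\mx'\preceq(\mb+2^{-\ell}\mi)^{-1}$ we get $0\preceq\mP\preceq\mi$. Hence $(\mi-\mP)^2\preceq\mi-\mP$, and with $\sigma=3\cdot2^{-\ell}$,
\[
\norm{(\mi-\mP)\ma'y}^2\le y^\top(\mb-\mb\mx'\mb)y\le y^\top\big(\mb-\mb(\mb+\sigma\mi)^{-1}\mb\big)y\le\sigma\norm{y}^2 .
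\]
This gives (a). For (b), apply the formula of Theorem~\ref{thm:factor} to the integer vectors $2^b\ma'^\top f$, $2^b\ma'^\top g$ and the standard basis vectors. In the explicit case, take for $\mx'$ a sufficiently accurate symmetric approximation of $(\mb+2^{1-\ell}\mi)^{-1}$, computed by stable fast inversion \cite{DDH07}.
\end{proof}

\section{Key Identity for Convex Cones}\label{sec:key}

In this section $K\subseteq\R^k$ is a closed convex cone. The algorithm learns about $K$ only through the following objects.

\begin{definition}[Probe]
A \emph{probe} of $K$ at $z\in\R^k$ consists of vectors $p^{l,+},p^{l,-}\in K$, for $l=1,\dots,k$, such that
\[
q^{l,\pm}:=p^{l,\pm}-(z\pm e_l)\in K^*.
\]
Let $p$ be the mean of the $2k$ vectors $p^{l,\pm}$ and $q$ the mean of the $q^{l,\pm}$, so that $p-q=z$. Let $f=p+q$, and let $\mj$ be the matrix with columns $\mj e_l=(p^{l,+}-p^{l,-})/2$. The probe is \emph{regular} if $\norm{\mj-\mj_0}\le1/128$ for some symmetric $\mj_0$ with $0\preceq\mj_0\preceq\mi$.
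\end{definition}

All of these conditions are convex. A convex combination of regular probes is thus a regular probe at the same combination of the base points, and $p,q,f,\mj$ combine in the same way.

\begin{lemma}[Key Identity]\label{lem:key}
For every probe and all $h,v\in\R^k$,
\[
kp+\mj h=\sum_{l=1}^k\Big(\frac{1+h_l}{2}\,p^{l,+}+\frac{1-h_l}{2}\,p^{l,-}\Big),\qquad
\big((\mi-\mj)^\top v\big)_l=\frac{\ip{q^{l,-}}{v}-\ip{q^{l,+}}{v}}{2}.
\]
Consequently $kp+\mj\ball\subseteq K$, and $\norm{(\mi-\mj)^\top v}\le k\ip{q}{v}$ for every $v\in K$.
\end{lemma}

\begin{proof}
The first identity follows from the definitions of $p$ and $\mj$. The second follows from $p^{l,+}-p^{l,-}=q^{l,+}-q^{l,-}+2e_l$. If $\norm{h}\le1$, all coefficients in the first identity are nonnegative. If $v\in K$, both inner products in the second are nonnegative, so $\norm{(\mi-\mj)^\top v}_1\le\frac12\sum_l\ip{q^{l,+}+q^{l,-}}{v}=k\ip{q}{v}$.
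\end{proof}

The first consequence says that $K$ has room around $kp$ in the directions where $\mj$ is large. The second says that a point of $K$ nearly orthogonal to $q$ is nearly fixed by $\mj^\top$. For a regular probe these are the same directions, which gives a rescaling.

\begin{lemma}\label{lem:rescale}
Take a regular probe and a matrix $\me$ with $\norm{\me-\frac12\mi-16\mj}\le\frac18$. The singular values of $\me$ lie in $[\frac14,17]$, and every $v\in K$ satisfies
\[
\norm{\me^{-1}v}\le\tfrac{5}{32}\norm{v}+4k\ip{q}{v}.
\]
\end{lemma}

\begin{proof}
Let $\me_0=\frac12\mi+16\mj_0$. Its eigenvalues lie in $[\frac12,\frac{33}{2}]$ and $\norm{\me-\me_0}\le\frac14$, which gives the first claim. Since $\me^{-1}=(\mi+\me_0^{-1}(\me-\me_0))^{-1}\me_0^{-1}$, we have $\norm{\me^{-1}v}\le2\norm{\me_0^{-1}v}$. Splitting $v=\mj_0v+(\mi-\mj_0)v$ gives
\[
\norm{\me_0^{-1}v}\le\tfrac1{16}\norm{v}+2\norm{(\mi-\mj_0)v}.
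\]
As $\mj_0$ is symmetric, Lemma~\ref{lem:key} gives $\norm{(\mi-\mj_0)v}\le\frac1{128}\norm{v}+k\ip{q}{v}$. These three bounds prove the second claim.
\end{proof}

Regular probes come from projecting random points near $z$.

\begin{lemma}\label{lem:probe}
For every $z\in\R^k$ and $b\ge1$ there is a random probe at $z$ that always satisfies
\[
\norm{f}^2\le\norm{z}^2+k
\]
and is regular with probability at least $1-2^{-b}$. If $z$ has bit complexity $b$, then $f$ and $\mj$ can be computed to error $2^{-b}$ with $\poly(k,b)$ approximate projections onto $K$ and $\poly(k,b)$ further bit operations.
\end{lemma}

\begin{proof}
Draw $h^1,\dots,h^m$ independently and uniformly from $[-1,1]^k$. Let $G^{l,+}$ be the list of the $2m$ points $h^1,-h^1,\dots,h^m,-h^m$ with their $l$-th coordinates replaced by $1$. Define $G^{l,-}$ in the same way with $-1$. Let $p^{l,\pm}$ be the mean of $p(g):=\proj_K(z+g)$ over $g\in G^{l,\pm}$. The list $G^{l,\pm}$ has mean $\pm e_l$, so $q^{l,\pm}$ is the mean of the vectors $q(g):=p(g)-z-g\in K^*$. This is therefore a probe.

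Let $g,g'$ be independent uniform members of the union of all $2k$ lists. They have mean zero and squared norm at most $k$. Using $\ip{p(g)}{q(g)}=0$ and the inequality $-4\ip{x}{x'}\le\norm{x-x'}^2$, we get
\[
\norm{f}^2-\norm{z}^2=4\ip{p}{q}=-2\,\E\ip{p(g)-p(g')}{q(g)-q(g')}\le\tfrac12\E\norm{g-g'}^2\le k .
\]

By Fact~\ref{fact:moreau}, $\proj_K=\nabla\psi$ for a convex $\psi$. Let $\bar\psi(z)$ be the mean of $\psi$ over $z+[-1,1]^k$. It is convex with a $1$-Lipschitz gradient. The derivative of $\nabla\bar\psi$ in direction $e_l$ is half the difference between the means of $\proj_K$ over the two faces of this cube orthogonal to $e_l$. That expression is continuous in $z$ and equals $\E[\mj e_l]$. So $\mj_0:=\E\mj=\nabla^2\bar\psi(z)$ is symmetric with $0\preceq\mj_0\preceq\mi$.

Each entry of $\mj$ is a mean of $m$ independent variables in $[-1,1]$, because $\proj_K$ is $1$-Lipschitz. By Hoeffding's inequality, some $m=O(k^2(b+\log k))$ makes every entry accurate to $1/(128k)$ with probability at least $1-2^{-b}$. The Lipschitz property also shows that only $O(b+\log k)$ binary digits of each random coordinate need to be generated.
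\end{proof}

\section{Solving the Fixed-Point Equation on Average}\label{sec:inner}

Let $0\preceq\mP\preceq\mi$ and $\mq=2\mP-\mi$, so that $\norm{\mq}\le1$. Suppose that we had one probe per block and that $\mq f=z$. Then $p=\mP f$ and $q=(\mi-\mP)f$. So $p$ would lie in the range of the constraint matrix, and $q$ would be nearly orthogonal to that range. Since probes can be averaged, it is enough for the equation to hold on average.

A \emph{responder} is any procedure, possibly randomized, that receives a block $z_i$ and returns a short vector $f_i$ with
\begin{equation}\label{eq:response}
\norm{f_i}^2\le\norm{z_i}^2+2k .
\end{equation}
We assume neither continuity nor monotonicity. Let $\delta\le1$ be a power of two and let $\eta=\delta/4$. Fix an integer $\Lambda_0\ge4$ of size $O(\eta^{-2}\log(N/\eta))$ with $\ln(128N^2\Lambda_0)\le2\eta^2\Lambda_0$.

\begin{algorithm}[t]
\DontPrintSemicolon
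Set $w_j^+=w_j^-=1$ for all $j$ and $\Lambda=0$. Throughout, $z=w^+-w^-$.\;
Obtain a response $f_i$ for every block.\;
\While{$\Lambda<\Lambda_0$}{
Let $r=\mq f-z$ and $Z=N+\norm{f}^2+\norm{z}^2-2z^\top\mq f$.\;
Let $\lambda$ be the power of two in $(\frac1{4Z},\frac1{2Z}]$. Record $(z,f)$ with weight $\lambda$ and add $\lambda$ to $\Lambda$.\;
Select coordinate $j$ with probability $\lambda(1+r_j^2)$, and none with the remaining probability.\label{line:sample}\;
\If{a coordinate $j$ was selected}{
Set $\theta=\eta r_j/(1+r_j^2)$.\;
Replace $w_j^\pm$ by $w_j^\pm(1\pm\theta)$, rounded up to a multiple of $\eta/32$.\;
Obtain a new response for the block containing $j$.\;
}
}
\Return the weighted means $\bar z,\bar f$ of the recorded pairs.\;
\caption{Fixed Point on Average}\label{alg:inner}
\end{algorithm}

\begin{lemma}\label{lem:inner}
With probability at least $3/4$, Algorithm~\ref{alg:inner} stops within $128N\Lambda_0/\eta$ iterations, keeps $\sum_j(w_j^++w_j^-)\le8N\Lambda_0$ throughout, and returns means with $\norm{\mq\bar f-\bar z}_\infty\le\delta$.
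\end{lemma}

\begin{proof}
The definition of $Z$ and \eqref{eq:response} give
\begin{equation}\label{eq:Z}
Z-N-\norm{r}^2=\norm{f}^2-\norm{\mq f}^2\ge0,\qquad 2\ip{z}{r}=N-Z+\norm{f}^2-\norm{z}^2\le3N-Z .
\end{equation}
The first relation shows that the probabilities in line~\ref{line:sample} sum to at most $1/2$. Since $|\theta|\le1/8$, the weights $w_j^\pm$ stay positive.

Let $W=\sum_j(w_j^++w_j^-)$. Selecting $j$ changes $W$ by $\theta z_j$, plus at most $\eta/16$ from rounding. Given the past, the expected change of $W$ is therefore at most
\[
\eta\lambda\ip{z}{r}+\frac{\eta}{16}\le\frac32\eta N\lambda-\frac{\eta\lambda Z}{2}+\frac\eta{16}\le\frac32\eta N\lambda-\frac{\eta}{16}.
\]
Let $t$ count the iterations. As $\Lambda\le\Lambda_0+1$, the process
\[
Y=W+\frac{\eta t}{16}+\frac32\eta N(\Lambda_0+1-\Lambda),
\]
stopped when the loop ends, is a nonnegative supermartingale. It starts at $2N+\frac32\eta N(\Lambda_0+1)\le N\Lambda_0$. With probability at least $7/8$ it never exceeds $8N\Lambda_0$, which gives the bounds on $t$ and $W$.

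Now fix a coordinate $j$ and a sign. We have $(1\pm\theta)^{-1}\le1\mp\theta+2\theta^2$ and $(1+r_j^2)\theta^2\le\eta^2$, and rounding up only decreases $1/w_j^\pm$. So one iteration multiplies $1/w_j^\pm$, in conditional expectation, by at most
\[
1\mp\eta\lambda r_j+2\eta^2\lambda\le\exp(\mp\eta\lambda r_j+2\eta^2\lambda).
\]
Hence $\exp(\pm\eta\sum\lambda r_j-2\eta^2\Lambda)/w_j^\pm$, with the sum taken over past iterations, is a nonnegative supermartingale that starts at $1$. With probability at least $7/8$, none of these $2N$ processes exceeds $16N$. When both events hold, at termination
\[
|(\mq\bar f-\bar z)_j|=\frac{|\sum\lambda r_j|}{\Lambda}\le2\eta+\frac{\ln(16N\cdot8N\Lambda_0)}{\eta\Lambda_0}\le4\eta=\delta.\qedhere
\]
\end{proof}

Writing down $r$ would cost $\Otil(nd)$ per iteration. The next lemma avoids this with the sketch tree of \cite{JKZ26}, evaluated through our factorization.

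\begin{lemma}\label{lem:implement}
Let $1/\delta\le\poly(k)$, and let $\mP$ be given implicitly by Lemma~\ref{lem:proj} with a sufficiently large $b=\poly(k,L)$. Algorithm~\ref{alg:inner} can be simulated with $\Otil(n)$ responses and $\Otil(nd)$ bit operations, so that the conclusions of Lemma~\ref{lem:inner} hold with probability at least $1/2$. They can be tested exactly in the same time. If $\mP$ is explicit, $\Otil(n^2)$ bit operations suffice.
\end{lemma}

\begin{proof}
We abort a run when the bound on $t$ or on $W$ is violated. There are then $\Otil(n)$ iterations. The quantities $z$, $f$, $\lambda$, $\Lambda\bar z$ and $\Lambda\bar f$ are short, with lengths that do not depend on $b$, and we take $b$ larger than these lengths. The weighted sums are updated lazily, by storing for each block the value of $\Lambda$ at its last change. If $\mP$ is explicit, we maintain $r$ in $\Otil(n)$ operations per iteration and sample directly.

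Otherwise we maintain $f^\top U$, $z^\top U$, $\norm{f}^2$, $\norm{z}^2$ and $z^\top f$. By Lemma~\ref{lem:proj}(b), this gives $Z$ and any single $r_j$ exactly in $\Otil(d)$ operations. The final test takes $N$ queries of the same kind.

It remains to implement line~\ref{line:sample}. Build a binary tree of depth $h=\lceil\log_2N\rceil$ whose leaves are the coordinates. Let $\xi=1/(4h+4)$, and draw a sign matrix $\mPi$ with $N$ columns and $m=\Otil(1)$ rows. For each node $\nu$ and each row of $\mPi$, let $g$ be that row with the entries outside $\nu$ set to zero. We precompute all the numbers $g^\top U$ from the leaves up in $\Otil(nd)$ operations, and we maintain the numbers $g^\top(f+z)$ in $\Otil(1)$ operations per iteration. Since $g^\top r=2g^\top\mP f-g^\top(f+z)$, the estimate
\[
s_\nu=|\nu|+\frac1m\sum_g(g^\top r)^2\qquad\text{of}\qquad\sum_{j\in\nu}(1+r_j^2)
\]
is available in $\Otil(d)$ operations.

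Walk down from the root, choosing each child with probability proportional to its estimate. Let $j$ be the leaf reached and $\pi_j$ the probability of the path taken. Select $j$ with probability $\min\{1,\lambda(1+r_j^2)/\pi_j\}$. Call a state \emph{good} if all estimates are within a factor $1\pm\xi$. In a good state, \eqref{eq:Z} gives
\[
\pi_j\ge\Big(\frac{1-\xi}{1+\xi}\Big)^h\frac{1+r_j^2}{N+\norm{r}^2}\ge\frac{1+r_j^2}{2Z}\ge\lambda(1+r_j^2),
\]
so the selection has exactly the required distribution.

We can therefore couple the simulation with an ideal run that is independent of $\mPi$, so that the two agree until the first state that is not good. Apply Fact~\ref{fact:jl} and a union bound to the nodes and iterations of the ideal run. For a suitable $m$, such a state occurs with probability at most $1/8$. Finally, each biased coin is tossed by comparing random digits with its bias. Cutting off each comparison after $\Otil(1)$ digits loses at most another $1/8$ in total.
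\end{proof}

\section{Solving Convex Programs by Rescaling}\label{sec:outer}

We first solve a homogeneous feasibility problem. Let $K_1,\dots,K_n\subseteq\R^k$ be closed convex cones. Say that $y$ has \emph{unit margin} if $\ma_iy+\ball\subseteq K_i$ for all $i$. A \emph{projection query} asks for $\proj_{\mt K_i}(x)$ to $\poly(k,L)$ bits, for a short invertible matrix $\mt$ and a short vector $x$.

\begin{theorem}\label{thm:conic}
Let $\ma$ have bit complexity $L$ and cost $S$. There is a randomized algorithm that always stops after $\Otil(n)$ projection queries and $\Otil(dS)$ further bit operations. If some $y^*$ with $\norm{y^*}\le2^L$ has unit margin, it returns a point with unit margin with probability at least $1-2^{-L}$. For explicit $\ma$, the bound $\Otil(dS)$ can be replaced by $\Otil((n+d)^{\omega+o(1)})$.
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
Set $y=0$, $\mt_i=\mi$ for all $i$, and $\beta=1/(128k)$. Let $\delta$ be the largest power of two with $\delta\sqrt k\le\beta$.\;
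\For{$O(L)$ rounds}{
Let $\mah$ have row blocks $\mt_i\ma_i$. Obtain $\mP=\mah\mx\mah^\top$ from Lemma~\ref{lem:proj}.\;
Repeat Algorithm~\ref{alg:inner} until a run passes the test of Lemma~\ref{lem:implement}. The response to $z_i$ is the computed vector $f$ of a fresh probe of $\mt_iK_i$ at $z_i$.\;
Average the probes of block $i$ with the weights of that run. Let $\mj_i$ be the matrix of the averaged probe.\;
Round $\mx\mah^\top\bar f$ to a short $y'$ with $\norm{\mah y'-\mP\bar f}\le\beta$. Set $y\leftarrow y+16k\,y'$.\;
For each $i$, choose $\mr_i$ of bit complexity $O(\log2k)$ with $\norm{\mr_i^{-1}-\frac12\mi-16\mj_i}\le\frac18$. Set $\mt_i\leftarrow\mr_i\mt_i$.\;
}
\Return $y$.\;
\caption{Conic Feasibility}\label{alg:outer}
\end{algorithm}

\begin{proof}
We run Algorithm~\ref{alg:outer} with at most $O(L)$ repetitions per round, and we stop it if it exceeds the stated time.

\emph{Precision and running time.}
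The number of probes and the norms of their base points are at most $2^{O(L)}$, whatever precision is used. We apply Lemma~\ref{lem:probe} with a precision parameter that is a large multiple of $L$. Then the computed responses satisfy \eqref{eq:response} and are within $\beta$ of the exact vectors $f$, and the computed matrices $\mj$ are within $2^{-8}$ of the exact ones. With probability at least $1-2^{-L}$, all probes are regular, all calls to Lemma~\ref{lem:proj} succeed, and every round has a run that passes the test. We assume this from now on.

By Lemma~\ref{lem:rescale}, the computed approximation of $\frac12\mi+16\mj_i$ has singular values in $[\frac14,17]$. Rounding its inverse therefore gives a valid $\mr_i$, with $\norm{\mr_i}\le4$ and $\norm{\mr_i^{-1}}\le17$. So the $\mt_i$ stay short and $\mah$ has cost $\Otil(S)$. The running time follows from Lemmas~\ref{lem:proj}, \ref{lem:probe} and~\ref{lem:implement}. We take the parameter $b$ of Lemma~\ref{lem:proj} large enough that $4k\norm{\bar f}\,2^{L-b}\le\frac14$. This is possible because $\norm{\bar f}\le8N\Lambda_0+\sqrt{2N}$.

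\emph{One round.}
Let $p_i,q_i,f_i,\mj_i$ belong to the exact averaged probe of block $i$, which is a regular probe of $\mt_iK_i$ at $\bar z_i$. Then $p_i=\frac12(f_i+\bar z_i)$, $q_i=\frac12(f_i-\bar z_i)$ and $\norm{\bar f_i-f_i}\le\beta$. Put $\bar r=\mq\bar f-\bar z$, so that $\norm{\bar r_i}\le\beta$, and put $s=(\mi-\mP)\bar f$. From $\mP\bar f=\frac12(\bar f+\bar z+\bar r)$ and $s=\frac12(\bar f-\bar z-\bar r)$ we get
\begin{equation}\label{eq:close}
\norm{\mt_i\ma_iy'-p_i}\le2\beta,\qquad\norm{s_i-q_i}\le\beta .
\end{equation}

\emph{An invariant.}
We claim that after every round
\begin{equation}\label{eq:inv}
\mt_i\ma_i(y+y^*)+\ball\subseteq\mt_iK_i\qquad\text{for all }i .
\end{equation}
Initially this is the hypothesis on $y^*$. Assume it at the start of a round, and write $\mr_i^{-1}=\frac12\mi+16\mj_i+\mf_i$ with $\norm{\mf_i}\le\frac18$. For $h\in\ball$,
\begin{align*}
&\mt_i\ma_i(y+16ky'+y^*)+\mr_i^{-1}h\\
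&\qquad=\Big[\mt_i\ma_i(y+y^*)+\tfrac12h+\mf_ih+16k(\mt_i\ma_iy'-p_i)\Big]+16\big[kp_i+\mj_ih\big].
\end{align*}
By \eqref{eq:close}, the last three terms in the first bracket have total norm at most $\frac12+\frac18+\frac14<1$, so that bracket lies in $\mt_iK_i$. The second bracket lies in $\mt_iK_i$ by Lemma~\ref{lem:key}. Multiplying by $\mr_i$ gives \eqref{eq:inv} for the new $y$ and $\mt_i$.

\emph{A potential.}
Let $v_i=\mt_i\ma_iy^*\in\mt_iK_i$ and $\Phi=\sum_i\norm{v_i}$. By Lemma~\ref{lem:rescale} and \eqref{eq:close}, the value of $\Phi$ after the round is
\[
\sum_i\norm{\mr_iv_i}\le\tfrac5{32}\Phi+4k\sum_i\ip{q_i}{v_i}\le\big(\tfrac5{32}+4k\beta\big)\Phi+4k\ip{s}{\mah y^*}\le\tfrac14\Phi+\tfrac14 .
\]
The last step uses $\ip{s}{\mah y^*}=\ip{\bar f}{(\mi-\mP)\mah y^*}\le\norm{\bar f}\,2^{L-b}$.

Initially $\Phi\le2^{O(L)}$, so $\Phi\le\frac12$ after $O(L)$ rounds. Then $-2v_i\in\ball$, and \eqref{eq:inv} gives $\ma_i(y-y^*)\in K_i$. Adding $\ma_iy^*+\ball\subseteq K_i$ shows that $y$ has unit margin.
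\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon=2^{-L-1}$ and $C_i'=C_i+\varepsilon\ball$. Define the closed convex cones
\[
K_i=\{(\tau x,\tau):x\in C_i',\ \tau\ge0\}\subset\R^{k+1}.
\]
For a trial value $\vartheta$, consider the following system in $(y,\tau)$:
\[
(\ma_iy,\tau)\in K_i\quad(i=1,\dots,n),\qquad(\vartheta\tau-c^\top y,0)\in\R_{\ge0}\times\R^k .
\]
Its matrix has cost $\Otil(S)$.

We first answer projection queries. The last cone is a half-space, so its projections are explicit. For the others, $\proj_{\mt K_i}(x)$ has norm at most $\norm{x}$. It is therefore also the projection of $x$ onto
\[
\mt\conv\big(\{0\}\cup\Theta(C_i'\times\{1\})\big)
\]
for any $\Theta\ge1+\norm{\mt^{-1}}\norm{x}$. For a short $\Theta$, this body has inner and outer radii $2^{\pm\poly(k,L)}$, and an optimization oracle for it follows directly from one for $C_i$. So Fact~\ref{fact:gls} applies.

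Suppose that $\vartheta\ge\OPT+\varepsilon$. Let $y^\circ$ attain $\OPT$, and put $\rho=2^{-L-2}\varepsilon$. For $x=\ma_iy^\circ$ and $\norm{(h,h_0)}\le\rho$,
\[
\Big\lVert\frac{x+h}{1+h_0}-x\Big\rVert\le2\rho(1+2^L)\le\varepsilon .
\]
Hence $(y^\circ,1)/\rho$ has unit margin, and its norm is $2^{O(L)}$. Theorem~\ref{thm:conic}, with $L$ replaced by a large multiple of itself, returns $(y,\tau)$ with unit margin. In particular $\tau\ge1$, $c^\top y\le\vartheta\tau$ and $\ma_iy/\tau\in C_i'$.

For an arbitrary $\vartheta$ we run the same algorithm and estimate each $\dist(\ma_iy/\tau,C_i')$ to within $\varepsilon/2$. We accept if $\tau\ge1$, $c^\top y\le\vartheta\tau$, and all estimates are at most $\varepsilon/2$. An accepted point $y/\tau$ has objective value at most $\vartheta$ and satisfies $\dist(\ma_iy/\tau,C_i)\le2\varepsilon$. Unless the algorithm failed, a rejection implies $\vartheta<\OPT+\varepsilon$.

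Since $|\OPT|\le2^{O(L)}$, a bisection over multiples of $\varepsilon$ with $O(L)$ trials ends at an accepted value $\vartheta\le\OPT+2\varepsilon$. A union bound over the trials completes the proof.
\end{proof}

\section{Nonnegative Polynomials and Moment Vectors}\label{sec:sos}

A polynomial of degree $m$ is approximated to $L$ bits by polynomials of degree $O(L)$ on $O(m)$ small intervals, and all local coefficients can be computed by Fourier transforms. Fix $r$ and a local degree $\kappa\ge\log_2(8m+8)$. Let $v(s)$ be the vector of the $k=(\kappa+1)^r$ monomials of degree at most $\kappa$ in each variable. Let $T(t)=(T_j(t))_j$, where $j\in\{0,\dots,m\}^r$.

\begin{lemma}\label{lem:local}
There are at most $8^r(m+1)^r$ maps $t_\nu:[-1,1]^r\to[-1,1]^r$ whose images cover the cube, and a matrix $\mf$ with a block $\mf_\nu$ of $k$ rows for each $\nu$, such that
\begin{equation}\label{eq:local}
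\norm{\mf_\nu^\top v(s)-T(t_\nu(s))}_\infty\le\zeta:=2^{r+1-\kappa}\qquad\text{for all }\nu\text{ and all }s\in[-1,1]^r .
\end{equation}
The entries of $\mf$ are at most $2^r$ in absolute value and have bit complexity $\poly(\kappa)$. The matrix has cost $(m+1)^r\poly(\kappa)$.
\end{lemma}

\begin{proof}
First let $r=1$. Let $M$ be the power of two with $4(m+1)\le M<8(m+1)$, and put $t_\nu(s)=\cos(\pi(2\nu+s)/M)$ for $0\le\nu<M$. Since $\pi j/M\le1$, Taylor's theorem gives
\[
\Big|T_j(t_\nu(s))-\sum_{l=0}^{\kappa}s^l\operatorname{Re}\Big(e^{2\pi\mathrm{i}j\nu/M}\frac{(\mathrm{i}\pi j/M)^l}{l!}\Big)\Big|\le\frac1{(\kappa+1)!}\le2^{-\kappa}.
\]
For each $l$, the matrix of coefficients is the real part of a Fourier matrix times a diagonal matrix. Write the Fourier matrix as a permutation times $\log_2M$ butterfly matrices, and round the entries of all factors to $O(\kappa)$ bits. Define $\mf$ by the real parts of the \emph{exact} products of the rounded factors.

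Each factor has norm at most $\sqrt2$, so the rounding can be chosen to change each coefficient by at most $2^{-\kappa}/(\kappa+1)$. The total error is then at most $2^{1-\kappa}$. Applying the factors one at a time gives the cost bound for $\mf$ and its transpose. For general $r$, take the $r$-fold Kronecker power. Its error is at most $(1+2^{1-\kappa})^r-1\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
Let $V=2^{O(L)}$ be a positive integer that bounds $\norm{\mg y+g}_1$ whenever $\norm{y}_\infty\le2^L+1$. Let $\kappa$ be a large multiple of $L$. Define
\begin{align*}
C^+&=\{w\in\R^k:\norm{w}_\infty\le2^rV,\ \ip{w}{v(s)}\ge-\zeta V\text{ for all }s\in[-1,1]^r\},\\
C^-&=\conv\big(\{0\}\cup\{Vv(s):s\in[-1,1]^r\}\big).
\end{align*}
For fixed $r$, an approximate minimizer of a polynomial on the cube can be found in time polynomial in the degree, the coefficient length and the number of digits requested. One uses bisection with the decision procedure of \cite{Ren92}. This gives an optimization oracle for $C^-$ and a weak separation oracle for $C^+$. The set $C^+$ contains $(\zeta/k)\ball$, so Fact~\ref{fact:gls} gives an optimization oracle for it as well.

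We form a program of type \eqref{eq:program}, padding blocks with zeros and absorbing $g$ by translating the sets. It keeps the constraints $|y_j|\le2^L$. A piece $a$ of $\mg y+g$ that must be a nonnegative polynomial contributes
\[
\mf_\nu a\in C^+\quad\text{for all }\nu .
\]
A piece $a$ that must be a moment vector contributes new variables $w_\nu\in\R^k$ and the constraints
\[
w_\nu\in C^-\quad\text{for all }\nu,\qquad\Big|a_j-\sum_\nu(\mf_\nu^\top w_\nu)_j\Big|\le\zeta V\quad\text{for all }j .
\]

Every feasible $y$ of the original program extends to a feasible point of the new one. For a polynomial this is immediate from \eqref{eq:local}. A moment vector is represented, by Carath\'eodory's theorem, by finitely many atoms of total mass $a_0\le V$. Write each atom as $t_\nu(s)$ for one pair $(\nu,s)$, and add its mass times $v(s)$ to $w_\nu$. The constraints then follow from \eqref{eq:local}.

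Apply Theorem~\ref{thm:main} with a bit parameter $\poly(L)$ large enough that its hypotheses hold and all errors are at most $\zeta$. The objective value of the output is at most the original optimum plus $\zeta$, and each piece satisfies $\norm{a}_1\le V$. For a polynomial piece, \eqref{eq:local} gives $\sum_ja_jT_j\ge-\zeta(2V+\sqrt k)$ on the cube. Adding $\zeta(2V+\sqrt k)$ to $a_0$ makes it nonnegative.

For a moment piece, choose $w_\nu'\in C^-$ within distance $\zeta$ of $w_\nu$. Each $w_\nu'$ is the integral of $v$ against a nonnegative measure of mass at most $V$. Push these measures forward by the maps $t_\nu$, add them, and let $a'$ be the moment vector of the sum. There are at most $8^rn$ indices $\nu$, so
\[
\norm{a-a'}_\infty\le\zeta(V+1)+8^rn\cdot2^r\sqrt k\,\zeta+8^rn\,V\zeta .
\]
For a large enough multiple $\kappa$ of $L$, both distances are below $2^{-L}$ in the Euclidean norm.

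The new program has $n\poly(L)$ variables and blocks, block dimension $\poly(L)$, and cost $(n+\nnz(\mg))\poly(L)$. Its matrix can also be written down in $n^2\poly(L)$ bit operations, by applying the matrices $\mf$ to the columns of $\mg$ and to the basis vectors. The two bounds of Theorem~\ref{thm:main} give the two running times.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

For bounded programs with low-dimensional convex constraints and comparable numbers of variables and constraints, we obtained the best known cost of one linear system, sparse or dense, up to a factor $\poly(k,L)$. The shape of the constraints plays no role, and this is what allowed us to cut the univariate SoS and Toeplitz cones into small pieces.

The results have several limits. The polynomial in $k$ and $L$ is large, and we have not tried to reduce it. The algorithms are randomized and use nearly quadratic memory. Theorem~\ref{thm:sos} measures size and error in the Chebyshev basis. Converting a degree-$m$ instance from the monomial basis, where moment matrices are Hankel, can destroy sparsity and add $\Theta(m)$ to $L$. For $r\ge2$ the theorem concerns nonnegative polynomials and not their SoS relaxations.

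Finally, our factorization holds only modulo one. We do not know whether a real symmetric factor of the inverse of a sparse, polynomially conditioned matrix, which is the object sought in \cite{Gha23}, can also be written down in nearly quadratic time.

\appendix
\section{Omitted Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:coprime}]
The case $d=1$ is trivial, so let $d\ge2$. Call a prime \emph{bad} if it divides both $\Delta_{d-1}$ and $\Delta_d$. Bad primes are odd. Each random parameter in \eqref{eq:M} falls in a given residue class modulo $p$ with probability at most $1/p+2^{-6\ell}$.

\emph{Primes $p\le2^{4\ell}$.}
If $p$ is bad, the diagonal of \eqref{eq:jacobi} shows that $v\equiv0\pmod p$. Up to sign, the entries of $v$ are the maximal minors of the first $d-1$ rows of $\mm$. These rows are therefore dependent modulo $p$. By symmetry, $\mm x\equiv0$ for some nonzero $x\in\mathbb{F}_p^d$ with $x_d=0$. There are fewer than $p^{d-1}/(p-1)$ such vectors up to scaling.

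Fix one of them, let $l$ be its last nonzero position, and condition on $\xi$. Equation number $a$ of $\mm x\equiv0$ determines $h_{a+l-1}$ modulo $p$ from the earlier $h$'s. So all $d$ equations hold with probability at most $(1/p+2^{-6\ell})^d\le1.01\,p^{-d}$. The probability that some such prime is bad is thus at most
\[
\sum_{p\ge3,\ p\text{ odd}}\frac{1.01}{p(p-1)}=1.01(1-\ln2)<0.32 ,
\]
where the sum runs over all odd integers.

\emph{Primes $p>2^{4\ell}$.}
If $p$ is bad, let $j$ be the least index such that $p$ divides both $\Delta_{j-1}$ and $\Delta_j$. Then $j\ge2$ and $p\nmid\Delta_{j-2}$. Let $\Gamma_j$ be the minor of $\mm$ with rows $1,\dots,j-1$ and columns $1,\dots,j-2,j$. Applying \eqref{eq:jacobi} to the leading $j\times j$ block shows that $p\mid\Gamma_j$.

Fix $j$. The parameter $h_{2j-2}$ occurs in $\Gamma_j$ only in position $(j-1,j)$, with coefficient $2\Delta_{j-2}\ne0$. So $\Gamma_j=0$ with probability at most $2^{-6\ell}$. Now condition on all parameters except $\xi_{j-1}$. This fixes $\Gamma_j$ and $\Delta_{j-2}$. If $\Gamma_j\neq0$, it has at most $10d\ell$ prime factors. The minor $\Delta_{j-1}$ is affine in $\xi_{j-1}$ with slope $2\Delta_{j-2}$. Hence each of these primes that exceeds $2^{4\ell}$ and does not divide $\Delta_{j-2}$ divides $\Delta_{j-1}$ with probability at most $2\cdot2^{-4\ell}$.

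Summing over $j$, some large prime is bad with probability at most $d(2^{-6\ell}+20d\ell\,2^{-4\ell})<0.01$. The two cases together have probability below $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
A convex function bounded by $2^L$ in absolute value on $3R\ball$ is $2^{L+1}$-Lipschitz on $2R\ball$. The set
\[
C_i=\{(x,t):\norm{x}\le R,\ \phi_i(x)\le t\le2^L+2\}
\]
contains the unit ball centered at $(0,2^L+1)$, and evaluating $\phi_i$ gives a weak membership oracle for it. By Fact~\ref{fact:gls} it has an optimization oracle.

Minimize $\sum_it_i$ subject to $(\ma_iy,t_i)\in C_i$. This program has $n+d$ variables, cost $\Otil(S)$, and the same optimal value as the original problem. Apply Theorem~\ref{thm:main} with a large multiple $L'$ of $L$ in place of $L$. Its output satisfies $\phi_i(\ma_iy)\le t_i+(1+2^{L+1})2^{-L'}$ for every $i$. Summing over $i$ shows that $y$ is within $2^{-L}$ of the minimum in value.
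\end{proof}

\end{document}
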